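# Bounds for the Size of BDDs representing a Shifted Addition with Prescribed Shift Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary Decision Diagrams (BDDs) need exponential size for the most significant bit of the $n$-bit Shifted Addition $A+(B\gg D)$. Verification tools avoid this by restricting $D$. In this paper, we ask which sets of shift values cause the explosion. For every set of $k\ge3$ values, none above $n/2$, a simple arithmetic formula gives the logarithm of the minimum BDD size up to a factor $O(\min\{k/\log k,\log n\})$. The term $k/\log k$ is optimal for this formula. The hardest set of $k\ge2$ values has size $2^{\Theta(n^{1-1/(k-1)}+\log n)}$, so three values can already force $2^{\Theta(\sqrt n)}$ nodes. Shifting by zero or by a power of two up to $n/2$ has size $2^{\Theta(n\log\log n/\log n)}$. Finally, for fixed $\varepsilon>0$ and large $n$, some $O(\log n)$ values attain the size of the unrestricted function up to a factor $2^{\varepsilon n}$, while $o(\log n)$ values always allow size $2^{o(n)}$.

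## 1 Introduction

Formal verification of arithmetic circuits relies on compact representations of Boolean functions, and ordered BDDs [1] are a standard choice. They are small for addition. For multiplication, Bryant [2] used fooling sets to show that every variable ordering gives exponential size. Kleinekathöfer, Mahzoon and Drechsler [3] carried this method over to the Shifted Addition, which occurs when a floating point adder aligns its significands. They state a lower bound of the form $2^{\Omega(n)}$. Recently, Qin [4] gave matching bounds, in terms of a combinatorial parameter, for multiplication by a number with two ones.

The argument in [3] averages over all shift values. In practice, floating point adders are verified by case splitting on the exponent difference [5], [6], and each case contains only some of these values. The averaging argument does not tell which values can share a BDD, or how many are needed for an explosion.

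In this paper we answer both questions. We attach a number $\rho(S)$ to each set $S$ of at least three shift values. If $S$ has bounded size and no value exceeds $n/2$, the minimum BDD size is $2^{\Theta(\rho(S)+\log n)}$, and one of two explicit orderings attains this bound. For growing $|S|$ we determine how far the formula can be off as a function of $|S|$. We also show that any exponential lower bound for the Shifted Addition holds, with almost the same exponent, for $O(\log n)$ suitable shift values. This order of magnitude cannot be reduced.

The proofs use cuts in Cayley graphs of cyclic groups. Friedman, Murty and Tillich [7] bounded the spectral gap of such graphs, and Alon and Roichman [8] showed that logarithmically many random generators give an expander. Hermon and Olesker-Taylor [9] conjectured that $d$ random generators of an abelian group $G$ give a Cheeger constant of order $|G|^{-1/d}$. In Section 3.3 we prove the existence statement for prime order that we need. Our main tool is the influence theorem of Kahn, Kalai and Linial [10]. O'Donnell and Wimmer [11] extended it to Cayley graphs by means of the log-Sobolev constant. We need a version in terms of a Diophantine quantity instead.

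## 2 Preliminaries

We write $\log$ for the binary logarithm and $\|x\|$ for the distance from $x$ to the nearest integer. From here on, the constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Shifted Addition

Let $A=(a_{n-1},\dots,a_0)$ and $B=(b_{n-1},\dots,b_0)$ with $n\ge2$, and let $D$ have $\lceil\log n\rceil$ bits. We study bit $n-1$ of $A+(B\gg D)$.

For $D=p$, position $i$ adds $u_i=a_i$ and $v_i=b_{i+p}$, where $v_i=0$ if $i+p\ge n$. The output is
$$sAdd=u_{n-1}\oplus v_{n-1}\oplus c. \tag{1}$$
Here $c=u_h$ for the largest $h\le n-2$ with $u_h=v_h$, and $c=0$ if there is no such $h$.

### 2.2 Binary Decision Diagrams

All BDDs are ordered, and their size is the number of nodes.

**Definition 1.** For a nonempty set $S\subseteq\{0,\dots,n-1\}$, let $size(S)$ be the minimum size, over all variable orderings, of a BDD that agrees with $sAdd$ whenever $D\in S$.

Our lower bounds therefore hold for any treatment of the other values of $D$. Our upper bounds hold with output 0 on these values.

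### 2.3 Fooling sets

As in [2], [3], fooling sets are built from pairs of bits that are separated by the ordering.

**Definition 2.** For a set $L$ of operand variables, $Split_p(L)$ is the set of positions $i<n-p$ for which exactly one of $a_i,b_{i+p}$ lies in $L$. We let $W(S)$ be the minimum, over orderings of the operand variables, of the largest $|Split_p(L)|$ with $L$ a prefix and $p\in S$.

It is often easier to order a single set of indices.

**Definition 3.** Let $p_0=\min S$ and $V=\{0,\dots,n-p_0-1\}$. For $X\subseteq V$, let $cut_s(X)$ count the pairs $x,x+s\in V$ with exactly one element in $X$. We let $w(S)$ be the minimum, over orderings of $V$, of the largest $cut_{p-p_0}(X)$ with $X$ a prefix and $p\in S$.

**Example 1.** Let $S=\{p_0,p_0+s\}$. List the residue classes modulo $s$ one after another, each in increasing order. This shows $w(S)\le1$.

**Lemma 1.** *We have $w(S)/2\le W(S)\le w(S)+1$ and*
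$$\max\{n,2^{W(S)-1}\}\le size(S)\le 9n^3\,2^{W(S)}.$$
*In particular, $\log size(S)=\Theta(w(S)+\log n)$.*

*Proof.* Given an ordering of $V$, replace each $x$ by $a_x,b_{x+p_0}$. Append the remaining variables, which occur in no pair. A prefix ending after a complete index has $|Split_p|=cut_{p-p_0}$, and one more variable changes this number by at most one. So $W\le w+1$.

Conversely, a variable ordering orders $V$ through the variables $a_x$. If a prefix separates $a_x$ from $a_{x+p-p_0}$, it separates $b_{x+p}$ from one of them. Hence $cut_{p-p_0}\le|Split_p|+|Split_{p_0}|$, and $w\le2W$.

For the upper bound on the size, read $D$ first, using fewer than $2n$ nodes. For each $p\in S$, read the operands in an optimal ordering and store:

- the bits whose partner has not yet been read;
- the highest completely read position $h\le n-2$ with $u_h=v_h$, if there is one, together with $u_h$;
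- the parity of the bits read at position $n-1$.

By (1) this determines the output. Each of the $2n$ levels has at most $4n2^W$ states for each $p$, which gives the bound.

For the lower bound, any ordering has a prefix $L$ and a value $p\in S$ with at least $W-1$ split positions below $n-1$. Fix $D=p$. At these positions choose $u_i\ne v_i$ in all possible ways. Elsewhere set $u_i=1$, $v_i=0$, and set unused bits to 0. All these inputs have output 1.

Take two of them and exchange their $L$-parts. At the highest position where they differ, one of the mixed inputs has $u_h=v_h=1$, so its output is 0. The inputs thus form a fooling set and reach distinct nodes after $L$.

Finally, if $A=2^n-1$ and $B\gg p=1$, flipping any $a_i$ changes the output. So the BDD has at least $n$ nodes. ∎

### 2.4 Influences

For $F:\{0,1\}^K\to\{0,1\}$, the *influence* $I_b(F)$ is the probability that flipping bit $b$ of a uniform input changes $F$. We use Talagrand's form [12] of the theorem in [10]: for an absolute constant $C$,
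$$\operatorname{Var}F\le C\sum_{b:\,I_b(F)>0}\frac{I_b(F)}{\ln(e/I_b(F))}. \tag{2}$$

For $f:\mathbb Z_M\to\{0,1\}$, put $\partial_qf=\Pr_x[f(x)\ne f(x+q)]$. The triangle inequality gives $\partial_{tq}f\le|t|\,\partial_qf$.

Let $\hat f(j)=\mathbb E_xf(x)e^{-2\pi\mathrm ijx/M}$, and let $\mu_f$ be the measure with mass $|\hat f(j)|^2$ at each $j\ne0$. Its total mass is $\operatorname{Var}f$.

**Lemma 2.** *For all $q$ and $u>0$, we have $\mu_f\{j:\|jq/M\|>u\}\le\partial_qf/(2u)$.*

*Proof.* For integers $s\ge0$, Parseval's identity gives
$$\sum_j4\sin^2(\pi2^sjq/M)\,|\hat f(j)|^2=\partial_{2^sq}f\le2^s\partial_qf.$$
So the $j$ with $2^{-s-2}<\|jq/M\|\le2^{-s-1}$ have mass at most $2^{s-1}\partial_qf$. Sum over all $s$ with $2^s<1/(2u)$. ∎

## 3 Complexity of the Restricted Shifted Addition

Our approach differs from the one in [3] in two respects.

- **Choice of the partition.** We do not balance all operand variables. We balance a window of indices that depends on $S$, and treat it as a cyclic group.
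- **Choice of the shift.** We find a shift with many split pairs by Fourier analysis instead of counting all pairs.

We use no estimate from [3]. In particular, the count of at least $n^2/4$ split pairs in its 2022 preprint fails for some balanced partitions. If $L$ consists of the lowest third of $A$ and the lowest two thirds of $B$, there are $n^2/6+O(n)$ such pairs. Theorem 3 below confirms the bound $2^{\Omega(n)}$ independently.

### 3.1 Arbitrary shift values

**Definition 4.** Let $k=|S|\ge3$ and $d=k-2$. Let $g$ be the greatest common divisor of the differences in $S$, and write
$$S=p_0+g\cdot\{0,q_1,\dots,q_d,M\},\qquad0<q_1<\dots<q_d<M.$$
With $N=\lceil(n-p_0)/g\rceil$, put
$$\delta=\min_{0<j<M}\ \max_{1\le i\le d}\left\|\frac{jq_i}M\right\|,\qquad\rho(S)=\min\{M,\delta N\}.$$

Since $\gcd(q_1,\dots,q_d,M)=1$, we have $\delta>0$.

**Example 2.** For $S=\{0,1,M\}$ we get $\delta=1/M$ and $\rho(S)=\min\{M,n/M\}$.

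**Theorem 1.** *Every set $S$ of $k\ge3$ shift values satisfies $w(S)\le12\rho(S)$. If $\max S\le n/2$, then also*
$$w(S)=\Omega\left(\rho(S)\cdot\max\left\{\frac{\log k}k,\frac1{\log n}\right\}\right).$$

By Lemma 1, for bounded $k$ and shifts up to $n/2$, the BDD size is polynomial exactly when $\rho(S)=O(\log n)$. The proof takes four lemmas. The first gives the upper bound.

**Lemma 3.** *We have $w(S)\le M$ and $w(S)\le12\delta N$.*

*Proof.* List the residue classes of $V$ modulo $g$ one after another, so that a prefix cuts only one class. Number the elements of a class increasingly by $y=0,1,\dots$, with $y<N$. The relevant pairs are $y,y+q$ with $q\in\{q_1,\dots,q_d,M\}$. The increasing order cuts at most $q\le M$ of them.

For the second bound, let $j$ attain $\delta$. Sort the class by the fractional part $\phi(y)$ of $jy/M$. The values of $\phi$ are multiples of $1/M'$, where $M'=M/\gcd(j,M)$. Each is taken at most $\lceil N/M'\rceil\le2N/M'$ times, and $\delta\ge1/M'$.

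Consider a prefix ending at the value $\tau$. The two values of a cut pair are joined by an arc of length at most $\delta$ on the circle, and this arc contains $\tau$ or 0. Hence $\phi(y)$ is one of at most $2(2\delta M'+1)\le6\delta M'$ values. So at most $12\delta N$ pairs are cut. ∎

Next we pass from the interval $V$ to the group $\mathbb Z_M$.

**Lemma 4.** *Let $\max S\le n/2$ and $w=w(S)\le M/12$. Then there are $T\ge1$ functions $f_0,\dots,f_{T-1}:\mathbb Z_M\to\{0,1\}$ such that:*

1. *each has mean in $[1/4,3/4]$, and hence variance at least $3/16$;*
2. *any two differ in at most $w$ points;*
3. *$\frac1T\sum_t\partial_{q_i}f_t\le6w/N$ for every $i$.*

*Proof.* The assumption on $S$ gives $N\ge2M$. Put $T=\lfloor N/M\rfloor-1$, so that $T\ge1$ and $TM\ge N/3$. For a prefix $X$ of an optimal ordering, define the *rows*
$$f_t(z)=1_X(g(tM+z)),\qquad0\le z<M,\quad0\le t\le T.$$
Choose $X$ so that $f_0$ has exactly $\lfloor M/2\rfloor$ ones. Its mean is then in $[1/3,1/2]$. The total number of differences between consecutive rows is at most $cut_{gM}(X)\le w$. This proves 1 and 2.

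Let $t<T$ and $z'=(z+q_i)\bmod M$, and suppose $f_t(z)\ne f_t(z')$. Then either the pair starting at $g(tM+z)$ is counted by $cut_{gq_i}(X)$, or $z+q_i\ge M$ and $f_{t+1}(z')\ne f_t(z')$. Each alternative occurs at most $w$ times. Thus $M\sum_{t<T}\partial_{q_i}f_t\le2w$, which proves 3. ∎

The factor $1/\log n$ comes from selecting a few of the $q_i$. The weights in the proof imitate the Gaussian weights familiar from lattices.

**Lemma 5.** *There is a list $r_1,\dots,r_\ell$ of elements of $\{q_1,\dots,q_d\}$, with repetitions allowed and $\ell\le14\ln M$, such that every $f:\mathbb Z_M\to\{0,1\}$ satisfies*
$$\sum_s\partial_{r_s}f\ge\delta\ln2\cdot\operatorname{Var}f.$$

*Proof.* Start with the empty list and give each $j\in\mathbb Z_M$ the weight
$$\omega(j)=\exp\Big(-\delta^{-2}\sum_s\|jr_s/M\|^2\Big).$$
Suppose some $j_0\ne0$ has $\omega(j_0)\ge1/2$. The inequality $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ and the AM–GM inequality give
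$$\omega(j+j_0)+\omega(j-j_0)\ge2\omega(j)\omega(j_0)\ge\omega(j).$$
Choose $q_i$ with $\|j_0q_i/M\|\ge\delta$, and let $E=\{j:\|jq_i/M\|<\delta/2\}$. Both $E+j_0$ and $E-j_0$ avoid $E$. So the complement of $E$ carries at least a third of the total weight. Appending $q_i$ to the list therefore multiplies the total weight by at most $1-(1-e^{-1/4})/3<e^{-1/14}$.

The total weight starts at $M$ and is always at least $\omega(0)=1$. So after at most $14\ln M$ steps, every $j\ne0$ has weight below $1/2$, and
$$\sum_s\min\{1,\delta^{-2}\|jr_s/M\|^2\}\ge\ln2.$$
Integrate this against $\mu_f$. By Lemma 2, term $s$ contributes at most
$$\int_0^\delta\frac{2u}{\delta^2}\cdot\frac{\partial_{r_s}f}{2u}\,du=\frac{\partial_{r_s}f}\delta.$$
This proves the lemma. ∎

For the factor $(\log k)/k$ we transfer the problem to the Boolean cube. We combine the Jackson kernel with the monotone bit encoding of Bourgain et al. [13].

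**Lemma 6.** *There are a map $Y:\{0,1\}^K\to\mathbb Z_M$ and a partition of its input bits into $d$ groups such that:*

1. *each value of $Y$ has probability between $1/(2M)$ and $2/M$;*
2. *for every $f:\mathbb Z_M\to\{0,1\}$, the influences of the bits of group $i$ on $f\circ Y$ sum to at most $160\,\partial_{q_i}f/\delta$.*

*Proof.* Let $h=\lceil\delta M/2\rceil$ and $\zeta=e^{2\pi\mathrm i/M}$. Define a distribution $\nu$ on the integers in $(-M/2,M/2]$ by
$$\nu(t)=\frac1{Mc_0}\Big|\sum_{s=0}^{h-1}\zeta^{st}\Big|^4=\frac1{Mc_0}\sum_{|s|\le2h-2}c_s\zeta^{st}.$$
Here $c_s$ counts the solutions of $s_1+s_2-s_3-s_4=s$ in $\{0,\dots,h-1\}$. By Cauchy–Schwarz, $c_0\ge h^3/2$.

As $2h-2<\delta M$, a variable $\xi$ with distribution $\nu$ has $\mathbb E\zeta^{z\xi}=0$ whenever $\|z/M\|\ge\delta$. Take independent copies $\xi_1,\dots,\xi_d$. By the definition of $\delta$, all nontrivial Fourier coefficients of the distribution of $\sum_i\xi_iq_i$ vanish. This sum is therefore uniform on $\mathbb Z_M$.

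For $t\ne0$ the geometric sum has modulus at most $M/(2|t|)$, so $\nu(t)\le\delta^{-3}t^{-4}$. For $t\ge1$, each of the *tail events* $\xi\ge t$ and $\xi\le-t$ thus has probability at most $\frac43(\delta t)^{-3}$.

Replace $\nu$ by a close approximation on the same range whose probabilities are multiples of $2^{-R}$. For large $R$, the sum $\sum_i\xi_iq_i$ has point probabilities in $[1/(2M),2/M]$, and the tail events have probability at most $2(\delta t)^{-3}$. Write $\xi$ as a nondecreasing function of a uniform $R$-bit integer.

A tail event of probability $\tau$ compares this integer with a constant. The $b$-th most significant bit matters only if all higher bits agree with the constant. Its influence on the event is at most $\min\{2\tau,2^{1-b}\}\le2\sqrt{\tau2^{-b}}$. These influences sum to at most $5\sqrt\tau$.

Let $\Delta_b$ be the change of $\xi$ when bit $b$ is flipped. Then $|\Delta_b|$ is the number of tail events that change, so
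$$\sum_b\mathbb E|\Delta_b|\le10\int_0^\infty\min\{1,\sqrt2(\delta t)^{-3/2}\}\,dt\le\frac{40}\delta. \tag{3}$$

Now take $2d$ independent copies and put $Y=\sum_i(\xi_i+\xi_i')q_i$. Group $i$ consists of the bits of $\xi_i$ and $\xi_i'$. Property 1 holds even after conditioning on all unprimed bits, or on all primed bits.

Condition on all unprimed bits. Flipping bit $b$ of $\xi_i$ adds the fixed element $\Delta_bq_i$ to $Y$. It changes $f(Y)$ with probability at most $2|\Delta_b|\,\partial_{q_i}f$. The same argument applies to $\xi_i'$, and (3) gives property 2. ∎

*Proof of Theorem 1.* Only the lower bound remains. Write $w=w(S)$ and $\rho=\rho(S)$. If $w>M/12$ we are done. Otherwise take the rows of Lemma 4.

Averaging Lemma 5 over the rows gives $\frac3{16}\delta\ln2\le14\ln M\cdot6w/N$. Hence $w=\Omega(\rho/\log n)$.

For the other bound, put $\eta=964w/\rho$. Choose a row $f$ with $\sum_i\partial_{q_i}f\le6dw/N$, and let $F=f\circ Y$. By Lemma 6, the influences of $F$ sum to at most $d\eta$, and $F$ takes each of its values with probability at least $1/8$.

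For each $i$, some row $f'$ has $\partial_{q_i}f'\le6w/N$. The functions $F$ and $f'\circ Y$ differ with probability at most $2w/M$. So every bit $b$ of group $i$ satisfies
$$I_b(F)\le\frac{960w}{\delta N}+\frac{4w}M\le\eta.$$
If $\eta\ge k^{-1/2}$, the claim follows at once. Otherwise (2) gives $7/64\le2Cd\eta/\ln k$. In both cases $w=\Omega(\rho(\log k)/k)$. ∎

### 3.2 Geometric shift values

The factor $(\log k)/k$ in Theorem 1 has the best possible order for every $k$.

**Theorem 2.** *Let $m\ge2$ be even, $d\ge1$ and $2m^d\le n\le2m^{d+1}$. For $S=\{0,1,m,\dots,m^d\}$ and $k=d+2$,*
$$\rho(S)=\Theta\Big(\frac nm\Big),\qquad w(S)=\Theta\Big(\frac nm\cdot\frac{\log k}k\Big).$$

*Proof.* Here $M=m^d$ and $N=n$. The choice $j=1$ shows $\delta\le1/m$. If some $0<j<M$ had $\|m^ij/M\|<1/(2m)$ for all $0\le i<d$, induction would give $\|m^dj/M\|=m^d\|j/M\|\ne0$. This is impossible, so $\delta\ge1/(2m)$. Hence $n/(2m)\le\rho(S)\le n/m$, and Theorem 1 gives the lower bound.

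The ordering adapts the tribes function of Ben-Or and Linial [14]. Let $r$ be the largest positive integer with $r\log r\le d-1$, so $r=\Omega(k/\log k)$. Write indices in base $m$. Among the digit positions $0,\dots,d-2$, choose disjoint intervals $J_1,\dots,J_r$, from high to low, with
$$|J_t|=\lfloor\log(r-t+1)\rfloor.$$
Call a digit *low* if it is below $m/2$. Let $\theta(x)$ be the first $t$ for which all digits of $x$ in $J_t$ are low. It exists because $J_r$ is empty. We order the indices lexicographically by $(\theta(x),x\bmod M)$, breaking ties arbitrarily.

Let $x$ be uniform modulo $M$. All digits in $J_t$ are low with probability between $1/(r-t+1)$ and $2/(r-t+1)$. Therefore
$$\Pr[\theta(x)=t]\le\frac2{r-t+1}\prod_{s<t}\frac{r-s}{r-s+1}=\frac2r.$$
Fix a prefix and a difference $m^i$. We bound the fraction of residues $x$ that can start a cut pair, in three cases.

1. *$\theta(x)=t<\theta(x+m^i)$.* Let $s$ be the lowest position in $J_t$ with $s\ge i$. A low digit passes on no carry. So digit $s$ of $x$ is $m/2-1$, and digits $i,\dots,s-1$ are $m-1$. The latter positions lie outside $J_1,\dots,J_t$, so the probability is at most $\frac2r\cdot\frac2m\cdot m^{-(s-i)}$. Different $t$ give different $s$, and the total is at most $8/(mr)$.

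2. *$\theta(x+m^i)=t<\theta(x)$.* With $s$ as before, digits $i,\dots,s$ of $x+m^i$ must all be zero. The same calculation gives $8/(mr)$.

3. *$\theta(x)=\theta(x+m^i)$.* Let the prefix end at the key $(t,\tau)$. Then $\theta(x)=t$, and $x\bmod M$ lies in $[\tau-m^{d-1},\tau]$ or in $[M-m^{d-1},M)$. These residues are covered by three intervals of $m^{d-1}$ integers. As $\theta$ has period $m^{d-1}$, the fraction is at most $6/(mr)$.

Each residue occurs at most $2n/M$ times among the indices. Thus $w(S)\le44n/(mr)$. ∎

### 3.3 The number of shift values

We now determine how hard a set of $k$ values can be.

**Theorem 3.** *For all $2\le k\le n$,*
$$\max_{|S|=k}\log size(S)=\Theta\big(n^{1-1/(k-1)}+\log n\big).$$

*Proof.* For $k=2$, use Example 1 and Lemma 1. Let $d=k-2\ge1$ and $\lambda=n^{d/(d+1)}$.

For the upper bound we use Dirichlet's pigeonhole argument. Let $Q$ be the largest integer with $Q^d<M$, so $Q\ge M^{1/d}/2$. Divide the unit cube into $Q^d$ boxes of side $1/Q$. Two of the $M$ points $(jq_i/M\bmod1)_{i\le d}$ share a box, so $\delta\le2M^{-1/d}$. Hence
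$$\rho(S)\le\min\{M,2nM^{-1/d}\}\le2\lambda,$$
and Theorem 1 gives $w(S)\le24\lambda$.

For the lower bound we may assume $n\ge144$. By Bertrand's postulate there is an odd prime $M\in[\lambda/4,\lambda/2]$. Choose $q_1,\dots,q_d$ independently and uniformly from $\{1,\dots,M-1\}$, and put $u_0=M^{-1/d}/45$.

For fixed $j\ne0$, the variables $\alpha_i=\|jq_i/M\|$ are independent and satisfy $\Pr[\alpha_i\le u]\le3u$. With $\ln^+=\max\{0,\ln\}$ we get
$$\mathbb Ee^{-2\ln^+(\alpha_i/u_0)}=\int_0^1\Pr[\alpha_i\le u_0/\sqrt z]\,dz\le6u_0.$$
By Markov's inequality, $\sum_i\ln^+(\alpha_i/u_0)\le d$ has probability at most $(6e^2u_0)^d<1/M$. So we can fix the $q_i$ such that this sum exceeds $d$ for every $j\ne0$. Integrating against $\mu_f$ and applying Lemma 2 gives
$$d\operatorname{Var}f\le\sum_i\int_{u_0}^\infty\frac{\partial_{q_i}f}{2u^2}\,du=\frac1{2u_0}\sum_i\partial_{q_i}f \tag{4}$$
for every $f:\mathbb Z_M\to\{0,1\}$.

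Let $S=\{0,q_1,\dots,q_d,M\}$. It has $g=1$, $N=n$ and $\max S\le n/2$. Either $w(S)>M/12\ge\lambda/48$, or Lemma 4 applies. In the second case, averaging (4) over the rows gives
$$w(S)\ge u_0n/16\ge\lambda/720.$$
If some $q_i$ coincide, add arbitrary values until $|S|=k$. This cannot decrease $size(S)$. Lemma 1 completes the proof. ∎

Thus $o(\log n)$ shift values always allow size $2^{o(n)}$, while $\Theta(\log n)$ values can force size $2^{\Omega(n)}$. At this threshold even the constant in the exponent is almost preserved.

**Theorem 4.** *Let $S_{all}=\{0,\dots,n-1\}$. For every $0<\varepsilon\le1$ and all sufficiently large $n$, there is a set $S$ of $O(\varepsilon^{-3}\log n)$ shift values with*
$$size(S)\ge2^{-\varepsilon n}\,size(S_{all}).$$

*Proof.* It suffices to prove the bound with $6\varepsilon$ in the exponent. Let $h=\lceil\varepsilon n\rceil$ and $\gamma=30\varepsilon^{-2}(\ln n)/h$. Put each $s\in S_{all}$ into $S$ independently with probability $\gamma$, and let $\beta_s=1_S(s)/\gamma-1$.

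We require
$$\Big|\sum_{s\in I}\beta_s\zeta^s\Big|\le\varepsilon h \tag{5}$$
for every interval $I\subseteq S_{all}$ of $h$ integers and every $2n$-th root of unity $\zeta$. By Bernstein's inequality, the real part exceeds $\varepsilon h/2$ in absolute value with probability at most $2e^{-\varepsilon^2\gamma h/10}=2n^{-3}$. The same holds for the imaginary part. So the requirement fails with probability at most $8/n$. By Markov's inequality we can fix a set $S$ that satisfies it and has $|S|\le60\varepsilon^{-3}\ln n$.

Take an ordering that attains $W=W(S)$, and a prefix $L$. Let $F_1,F_2,G_1,G_2$ be the indicators in $\mathbb Z_{2n}$ of the indices of $A\cap L$, $A\setminus L$, $B\setminus L$ and $B\cap L$, respectively. Then
$$|Split_s(L)|=\sum_x\big(F_1(x)G_1(x+s)+F_2(x)G_2(x+s)\big).$$
By (5), convolution with $\beta1_I$ has operator norm at most $\varepsilon h$. Cauchy–Schwarz gives $\big|\sum_{s\in I}\beta_s|Split_s(L)|\big|\le\varepsilon hn$. The nonnegative weights $1+\beta_s$ vanish outside $S$, and their sum over $I$ is at most $(1+\varepsilon)h$. Therefore
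$$\frac1h\sum_{s\in I}|Split_s(L)|\le(1+\varepsilon)W+\varepsilon n\le W+2\varepsilon n. \tag{6}$$

We now perturb the ordering so that this bound on averages becomes a bound for each shift. Regard its places as slots, and keep the variables of $B$ in their slots. For $x\ge h$, move $a_x$ to the original slot of $a_{x-\xi_x}$, where the $\xi_x$ are independent and uniform in $\{0,\dots,h-1\}$. Put $a_0,\dots,a_{h-1}$ into a new first slot. Each slot holds at most $h$ variables, which we order arbitrarily.

For an old prefix $L$, let $L'$ consist of the variables now in the first slot or in the slots of $L$. For $p\le n-h$ and $h\le x<n-p$,
$$x\in Split_p(L')\iff x-\xi_x\in Split_{p+\xi_x}(L).$$
These events are independent, and by (6) the expected number that occur is at most $W+2\varepsilon n$. By Hoeffding's inequality, more than $W+3\varepsilon n$ occur with probability at most $e^{-2\varepsilon^2n}$. For large $n$, some outcome avoids this for all $O(n^2)$ choices of $L$ and $p$.

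The positions $x<h$ add at most $h$ split pairs. Ending a prefix inside a slot adds at most $h$ more. A shift $p>n-h$ has fewer than $h$ pairs in total. Hence $W(S_{all})\le W+5\varepsilon n+2$, and Lemma 1 finishes the proof. ∎

## 4 Examples

Table 1 lists consequences of the theorems for large $n$. Its entries are proven bounds, not measurements.

**Table 1.** Minimum BDD size for some sets of shift values.

| Shift values $S$ | $\log size(S)$ | Derived from |
|---|---|---|
| any two values | $\Theta(\log n)$ | Example 1 |
| $\{0,1,\lfloor n/2\rfloor\}$ | $\Theta(\log n)$ | Theorem 1 |
| $\{0,1,\lfloor\sqrt n\rfloor\}$ | $\Theta(\sqrt n)$ | Theorem 1 |
| arithmetic progression with $k$ terms | $O(k+\log n)$ | Lemma 3 |
| $\{0,1,m,m^2\}$, with $m$ even and $n=2m^3$ | $\Theta(n^{2/3})$ | Theorem 2 |
| 0 and the powers of two up to $n/2$ | $\Theta(n\log\log n/\log n)$ | Theorem 2 |
| hardest set of $\lceil\log n\rceil$ values | $\Theta(n)$ | Theorem 3 |

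For case splitting, this means that any two shift values can share a BDD of polynomial size, but three in general cannot. A larger shift value can also make the function easier, as the second and third rows show.

The lower bounds carry over to floating point addition. Take positive operands with significands $2^n+A$ and $2^n+B$ and exponent difference $p+1$, where $p\in S$. Round towards zero, and assume that the exponent does not overflow. The result exponent exceeds the larger input exponent exactly when
$$A+(B'\gg p)\ge2^n,\qquad B'=\lfloor(2^n+B)/2\rfloor.$$
The fooling set of Lemma 1 applies to this carry. Instead of position $n-1$, we omit the position that holds the constant leading bit of $B'$, and set the bit of $A$ there to 0. Hence the lowest exponent bit of the result needs at least $2^{W(S)-1}$ nodes. In particular, the three exponent differences $1$, $2$ and $\lfloor\sqrt n\rfloor+1$ force size $2^{\Omega(\sqrt n)}$.

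## 5 Conclusion

We have shown that the BDD size of a Shifted Addition depends on the arithmetic structure of its shift values. For a bounded number of values up to $n/2$, the formula $\rho(S)+\log n$ gives the exponent up to a constant factor. It therefore tells whether a superpolynomial size can be avoided by reordering. Logarithmically many values are necessary for size $2^{\Omega(n)}$, and suitable ones suffice to come arbitrarily close to the exponent of the unrestricted function.

Two questions remain open. The lower bound of Theorem 1 is proven only for shifts up to $n/2$, and it would be useful to have a formula for all shifts. Moreover, in terms of $n$, the largest ratio $\rho(S)/w(S)$ for such sets lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Its exact order is not known.
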